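# QUERY COMPLEXITY OF ADAPTIVE WAVELET ESTIMATION IN LINEAR INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the expected number of linear functionals of the data needed to attain the minimax $L^2$ rate in a linear inverse problem with Gaussian white noise. The operator is assumed to shift the Besov scale isomorphically by $t\ge0$, and the solution lies in a ball of $B^s_{p,p}$ with $0<p\le2$ and $s>d(1/p-1/2)$. The functionals may be chosen sequentially and at random. For known smoothness, the cost is the number of degrees of freedom of the solution plus a search cost. The two terms balance on the line $1/p=1/2+s/(2t+2d)$, where a logarithmic factor appears. Our main result concerns unknown smoothness. We construct an estimator that adapts in risk and in cost simultaneously, and we prove that the exact price of adaptation is the largest search cost among the candidate classes. This holds for every finite family of classes, for every scale $s\ge s_0$ with fixed $p$, and for the whole Sobolev scale, on which adaptation is free.

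**Key words.** statistical inverse problems, adaptive wavelet methods, information complexity, Besov spaces, minimax estimation

**AMS subject classifications.** 65J20, 62G05, 65Y20

## 1. Introduction.

**1.1. Statistical model and cost.** A function $f\in L^2$ on a $d$-dimensional domain is to be estimated from

$$g_\varepsilon=Kf+\varepsilon\dot W, \tag{1.1}$$

where $K$ is a known linear operator that smooths by $t\ge0$ derivatives and $\dot W$ is Gaussian white noise. The observable quantities are the numbers $\langle g_\varepsilon,v\rangle$, $v\in L^2$. We call the evaluation of one of them a *query*.

An *algorithm* knows $K$ and $\varepsilon$ and may use independent random numbers. It chooses $v_1,v_2,\dots$ one after another, as measurable functions of the earlier answers. It stops almost surely, after $\mathcal N$ queries, and returns an estimator $f_\varepsilon$. If $v_i$ is a unit vector orthogonal to its predecessors, the answer is conditionally Gaussian with mean $\langle Kf,v_i\rangle$ and variance $\varepsilon^2$. All other answers follow by linearity, so repeating a query gives nothing new.

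The *risk* and the *cost* on a class $B$ are

$$\sup_{f\in B}E\|f_\varepsilon-f\|_{L^2}^2\qquad\text{and}\qquad\sup_{f\in B}E\,\mathcal N .$$

A lower bound on this cost is a lower bound on running time, even if every linear transform of the data is available for free. Our upper bounds count queries and not arithmetic operations.

**1.2. Linear methods and early stopping.** On a Sobolev ball of known smoothness $s$, a projection method attains the minimax rate with

$$n=\varepsilon^{-2d/(2s+2t+d)} \tag{1.2}$$

coefficients; see [17] for the theory in Hilbert scales. For unknown $s$, the usual adaptive methods compute many more coefficients than they keep. Blanchard, Hoffmann, and Reiß [5] asked whether this can be avoided. They proved that a stopping rule that sees only the singular coefficients computed so far cannot adapt to two Sobolev classes. If the residual norm is also available, adaptation is possible on a bounded range of $s$.

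**1.3. Adaptive Galerkin methods and sparse recovery.** On Besov balls with $p<2$, the minimax rate requires nonlinear methods [10], [13]. Cohen, Hoffmann, and Reiß [7] combined thresholding with an adaptive Galerkin iteration. Their aim was to reduce the work to the size of the compressed solution, which is (1.2) up to logarithms. They obtained this count for the iteration under an assumption on the size of the iterates. The right-hand side of the iteration, however, is formed by thresholding about $\varepsilon^{-d/t}$ data coefficients. This leaves open whether a complete estimator, which must also *find* the relevant coefficients, can work at the cost (1.2).

Without noise, a few random functionals locate the large entries of a vector [12], [14], and the randomized complexity of Sobolev embeddings is classical [11], [16]. In (1.1), a functional that combines many coefficients also combines their noise [3]. The effect of noise on the adaptive recovery of vectors of given sparsity is studied in [2], [9], [15]. In an inverse problem the noise also grows with the scale. Moreover, when the smoothness is unknown, the algorithm must decide how much to spend at each scale without spending more on that decision.

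**1.4. Our approach: randomized search.** Put $\omega=1/p-1/2$ and $\alpha=s-d\omega$, and assume $0<p\le 2$, $\alpha>0$, and the mapping properties of section 2. We first prove that a small root mean square error $\delta$, at least a constant multiple of the minimax rate, has a cost of order

$$\delta^{-d/s}+\varepsilon^2\delta^{-2-(2t+d)/\alpha} \tag{1.3}$$

on a ball of $B^s_{p,p}$. If $\omega=s/(2t+2d)$, the second term is multiplied by $|\log\delta|$. The first term counts degrees of freedom. The second, which we call the *search cost*, is the cost of detecting one coefficient of size $\delta$ at the finest scale where the class allows it.

Thus the minimax rate can be attained at the cost (1.2) if and only if $\omega<s/(2t+2d)$. This boundary lies strictly inside the zone $\omega<s/(2t+d)$ in which the classical rate holds. The classes of [7] have $\omega=s/(2t+d)$, and on them the cost is polynomially larger than (1.2).

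Our main result, Theorem 4.1, treats a family of candidate classes, under a mild condition that covers the cases listed in the abstract. One estimator attains the minimax rate on each class, with no logarithmic loss. Its cost on each class is the optimal cost for that class plus the largest search cost in the family, and no estimator that is rate-optimal on the family does better. For Sobolev balls the search cost is bounded, so risk and cost adapt to all $s>0$. To our knowledge, these characterizations are new.

Several ingredients are borrowed. We estimate energies by random projections as in [1], and descend a dyadic tree as in [8], [9], [15]. The final thresholding is the penalized rule of [4], [13]. The lower bounds use the information accounting of [2] and a dimension argument in the spirit of [11], [16]. Testing obstructions to adaptation are also known for communication costs [18]. The main new device is a sampling rule that selects the resolution of the search at each scale. It buys $m$ queries only when it sees evidence of energy comparable to the variance of an $m$-dimensional Galerkin estimator.

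Section 2 states the assumptions. Sections 3 and 4 treat known and unknown smoothness, and section 5 gives examples. Appendix A covers nonorthogonal systems, and Appendix B proves the thresholding estimate.

## 2. Assumptions on the operator $K$.

Throughout, $\varepsilon$ is small, $L=|\log\varepsilon|$, and $\nu=1+2t/d$. The constants in $\lesssim$ and $\sim$ may depend on $K$ and on the classes considered, but not on $\varepsilon$, $\delta$, or $f$.

Let $(\psi_\lambda)$ be an orthonormal wavelet basis of the data space, with index sets $\nabla_j$, $j\ge0$, of size $\#\nabla_j\sim2^{jd}$. Define

$$\theta_\lambda=2^{tj}\langle Kf,\psi_\lambda\rangle\quad(\lambda\in\nabla_j),\qquad\theta_j=(\theta_\lambda)_{\lambda\in\nabla_j}.$$

We assume that $f\mapsto\theta$ is an isomorphism from $L^2$ onto $\ell^2$. A pair $\gamma=(s,p)$ is *admissible* if $0<p\le2$, $\alpha>0$, and

$$\|f\|^p_{B^s_{p,p}}\sim\sum_j2^{j\alpha p}\|\theta_j\|_{\ell^p}^p\qquad\text{for all }f\in L^2. \tag{2.1}$$

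For sufficiently regular wavelets, these conditions say that $K$ maps $L^2$ onto $H^t$ and $B^s_{p,p}$ onto $B^{s+t}_{p,p}$ isomorphically, as in [7, Theorem 3.2]. For an invertible elliptic pseudodifferential operator of order $-t$ on the torus, with Meyer wavelets, (2.1) holds for all such $s$ and $p$.

Let $B_\gamma$ be the centered ball of $B^s_{p,p}$ of some fixed radius. For $f\in B_\gamma$ write $\|\theta_j\|_{\ell^p}=c_j2^{-j\alpha}$, so that $\sum_jc_j^p\lesssim1$. Then

$$e_j(\tau):=\sum_{\lambda\in\nabla_j}\min(\theta_\lambda^2,\tau^2)\le c_j^p2^{-j\alpha p}\tau^{2-p},\qquad\sum_{j>J}\|\theta_j\|^2\lesssim2^{-2J\alpha}, \tag{2.2}$$

where $\|\cdot\|$ is the Euclidean norm. The minimax risk on $B_\gamma$ is of order $\delta_\gamma^2$ (see [10], [13], and Appendix B), where

$$\delta_\gamma=\begin{cases}\varepsilon^{2s/(2s+2t+d)},&\omega<s/(2t+d)\quad\text{(dense zone)},\\(\varepsilon\sqrt L)^{\alpha/(\alpha+t)},&\omega\ge s/(2t+d)\quad\text{(sparse zone)}.\end{cases} \tag{2.3}$$

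An algorithm is *rate-optimal* on $B_\gamma$ if its risk is $\lesssim\delta_\gamma^2$ as $\varepsilon\to0$.

We make two reductions for the upper bounds. First, we add dummy indices, with $\theta_\lambda=0$ and simulated noise, so that level $j$ has $N_j=2^{jd}N_0$ indices, where $N_0$ is a power of two. Second, by adding and subtracting simulated noise, we obtain two independent copies $y$ and $y'$ of the model

$$y_\lambda=\theta_\lambda+\sigma_j\xi_\lambda,\qquad\sigma_j=\sqrt2\,\varepsilon2^{tj},$$

with independent standard Gaussian $\xi_\lambda$. A finite linear combination of the coordinates of either copy costs one query. The noise energy at level $j$ is

$$V_j=\sigma_j^2N_j\sim U(N_j),\qquad\text{where }U(m):=\varepsilon^2m^\nu .$$

## 3. Estimation with known smoothness.

**3.1. Preliminaries: thresholding incomplete data.** Suppose that $y_\lambda$ has been read for $\lambda\in S_j\subset\nabla_j$, with $S_j$ empty for large $j$. Put

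$$\operatorname{pen}_j(k)=12(\nu+3)\,\sigma_j^2\,k\log(eN_j/k),\qquad\operatorname{pen}_j(0)=0 .$$

Let $\hat\Lambda_j$ maximize $\|y_\Lambda\|^2-\operatorname{pen}_j(\#\Lambda)$ over $\Lambda\subset S_j$; it is found by sorting. Set $\hat\theta_\lambda=y_\lambda$ on $\hat\Lambda_j$ and $\hat\theta_\lambda=0$ elsewhere. After dropping the dummy indices, define $f_\varepsilon$ by

$$Kf_\varepsilon=\sum_j2^{-tj}\sum_{\lambda\in\nabla_j}\hat\theta_\lambda\psi_\lambda . \tag{3.1}$$

Solving (3.1) requires no query. It suffices to solve it to $L^2$ accuracy $\varepsilon$, for instance by an adaptive wavelet method [6] when one applies.

PROPOSITION 3.1. *Let $\gamma$ be admissible and $f\in B_\gamma$. For arbitrary, possibly data-dependent, sets $S_j$,*

$$E\|f_\varepsilon-f\|^2_{L^2}\lesssim\delta_\gamma^2+\sum_jE R_j,\qquad R_j:=\sum_{\lambda\in\nabla_j\setminus S_j}\theta_\lambda^2 .$$

The proof is in Appendix B. Our task is now to make the missed energies $R_j$ small with few queries.

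**3.2. A randomized tree search.** Let $Q\subset\nabla_j$ be an ordered set of $b=2^H$ indices. Repeated halving turns $Q$ into a binary tree of blocks $I$, of depths $h=0,\dots,H$. Draw independent standard Gaussian vectors $G_\lambda\in\mathbb R^2$, $\lambda\in Q$, and define

$$Y(I)=\Big\|\sum_{\lambda\in I}y_\lambda G_\lambda\Big\| .$$

This local error indicator costs two queries. The procedure SEARCH$(Q,\tau)$ starts at the root. At a block of depth $h<H$ it visits both children if $Y(I)>\tau/(4(h+1))$, and neither otherwise. At a leaf $\{\lambda\}$ it reads $y_\lambda$.

LEMMA 3.2. *If $\tau\ge\sigma_j\sqrt b$, then for every $\lambda\in Q$*

$$P(\lambda\text{ is not read}\mid y)\le\frac{\tau^2}{16y_\lambda^2},\qquad\theta_\lambda^2\,P(\lambda\text{ is not read})\lesssim\min(\theta_\lambda^2,\tau^2). \tag{3.2}$$

*The expected number of queries is*

$$\lesssim1+(1+H)^3\sum_{\lambda\in Q}\min(1,\theta_\lambda^2/\tau^2). \tag{3.3}$$

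*Proof.* Given $y$, the variable $Y(I)^2$ has the law of $\|y_I\|^2\chi^2_2$. Hence $P(Y(I)\le u\mid y)\le u^2/(2y_\lambda^2)$ whenever $\lambda\in I$. Summing over the ancestors of $\lambda$ gives the first bound, since $\sum_{h\ge0}(h+1)^{-2}\le2$. The second follows from $\sigma_j\le\tau$ and

$$\theta_\lambda^2\min(1,\tau^2/y_\lambda^2)\le2\tau^2+2\sigma_j^2\xi_\lambda^2 .$$

If a block $I$ of depth $h$ is refined, then the signal part or the noise part of $\sum_Iy_\lambda G_\lambda$ has norm greater than $\tau/(8(h+1))$. By Chebyshev's inequality, the first event has probability

$$\lesssim\min\big(1,(h+1)^2\|\theta_I\|^2/\tau^2\big)\le(h+1)^2\sum_{\lambda\in I}\min(1,\theta_\lambda^2/\tau^2).$$

The norm of the noise part has fourth moment at most $24\sigma_j^4(\#I)^2\le24\tau^44^{-h}$. The second event therefore has probability $\lesssim(h+1)^44^{-h}$. Summing over the $2^h$ blocks of depth $h$, and then over $h$, gives (3.3). □

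The procedure SCAN$(j,m,\tau)$, where $m\le N_j$ is a power of two, divides $\nabla_j$ into $m$ equal blocks and applies SEARCH to each. If $m=N_j$, it reads the whole level and $R_j=0$. If $m=N_j$ or $\tau^2\ge V_j/m$, we have

$$ER_j\lesssim e_j(\tau),\qquad E(\text{queries})\lesssim m+\big(1+\log(N_j/m)\big)^3e_j(\tau)/\tau^2 . \tag{3.4}$$

The leading term $m$ carries no logarithm, which will give us sharp bounds.

**3.3. The optimal cost.** Write $D(\delta)=\varepsilon^2\delta^{-2-(2t+d)/\alpha}$.

THEOREM 3.3. *Let $\gamma$ be admissible. There are constants $C,c>0$ such that, for $C\delta_\gamma\le\delta\le c$, the least cost of an algorithm with risk at most $\delta^2$ on $B_\gamma$ is of order*

$$\begin{cases}\delta^{-d/s}+D(\delta),&\omega\ne s/(2t+2d),\\\delta^{-d/s}+D(\delta)|\log\delta|,&\omega=s/(2t+2d).\end{cases}$$

*Proof of the upper bound.* It suffices to obtain a risk $\lesssim\delta^2+\delta_\gamma^2$ for $\delta\ge\delta_\gamma$, and then to rescale $\delta$. Choose integers $j_0\le J$ with

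$$2^{-sj_0}\sim2^{-\alpha J}\sim\delta,\qquad\text{so that}\quad N_{j_0}\sim\delta^{-d/s},\quad V_J/\delta^2\sim D(\delta). \tag{3.5}$$

We read all levels $j\le j_0$ and ignore all levels $j>J$, as (2.2) permits. For $p=2$ we take $J=j_0$ and are done.

For $p<2$, define $\tau_j$ by $2^{-j\alpha p}\tau_j^{2-p}=\delta^2$. Put $\mu_j=V_j/\tau_j^2$ and $\beta=2t+2d-s/\omega$. Since $2-p=2p\omega$,

$$\delta^2/\tau_j^2\sim2^{(J-j)\alpha/\omega}\sim N_{j_0}2^{-(j-j_0)\alpha/\omega},\qquad\mu_j\sim D(\delta)\,2^{-\beta(J-j)} . \tag{3.6}$$

For $j_0<j\le J$, let $m_j$ be the least power of two greater than or equal to

$$\max\big(\mu_j,\,N_{j_0}(j-j_0)^{-2}\big),$$

or $N_j$ if this is smaller. Run SCAN$(j,m_j,\tau_j)$. By (2.2), $e_j(\tau_j)\le c_j^p\delta^2$. Thus (3.4) and Proposition 3.1 give the required risk.

Since $\log(N_j/m_j)\lesssim j-j_0$, the cost is

$$\lesssim N_{j_0}+\sum_{j_0<j\le J}\big(m_j+(j-j_0)^3\delta^2/\tau_j^2\big)\lesssim N_{j_0}+\sum_{j_0<j\le J}\mu_j .$$

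The last sum is $\lesssim D(\delta)$ if $\beta>0$, and $\lesssim D(\delta)|\log\delta|$ if $\beta=0$. If $\beta<0$, it is $\lesssim\mu_{j_0}\sim N_{j_0}V_{j_0}/\delta^2$. This case lies in the dense zone, where $\delta\ge\delta_\gamma$ implies $V_{j_0}\lesssim\delta^2$. □

**3.4. Lower bounds.** The next result completes the proof of Theorem 3.3. Its first part is a statement about the single function $f=0$, and will also give the price of adaptation.

PROPOSITION 3.4. *Let $\gamma$ be admissible and $\delta$ small. Every algorithm with risk at most $\delta^2$ on $B_\gamma$ has the following properties.*

(i) *For $f=0$, $E\,\mathcal N\gtrsim D(\delta)$.*

(ii) *Its cost on $B_\gamma$ is $\gtrsim\delta^{-d/s}$.*

(iii) *If $\omega=s/(2t+2d)$, its cost on $B_\gamma$ is $\gtrsim D(\delta)|\log\delta|$.*

*Proof.* No dummy indices are used here. The sequence $\hat\theta$ associated with $f_\varepsilon$ satisfies $E\|\hat\theta-\theta\|^2\le\delta_1^2$, with $\delta_1\sim\delta$. There is $r>0$ such that every $\theta$ with $\sum_j2^{j\alpha p}\|\theta_j\|_{\ell^p}^p\le r^p$ comes from $B_\gamma$.

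By the Gram–Schmidt procedure, we may assume that the $v_i$ are orthonormal. Put

$$q_\lambda=\sum_{i\le\mathcal N}\langle v_i,\psi_\lambda\rangle^2,\qquad\text{so that}\quad\sum_\lambda q_\lambda\le\mathcal N .$$

Let $P_\theta$ be the joint law of the random numbers and the answers. If $\theta'$ differs from $\theta$ by $a$ in a single coordinate $\lambda\in\nabla_j$, the chain rule for the Kullback–Leibler divergence gives

$$\mathrm{KL}(P_\theta,P_{\theta'})=a^2\sigma_j^{-2}E_\theta\,q_\lambda . \tag{3.7}$$

(i) Put $a=8\delta_1$, and let $j$ be the largest level with $a\le r2^{-j\alpha}$. Let $\theta'$ have the single nonzero coordinate $a$, at some $\lambda\in\nabla_j$. The event $\|\hat\theta\|>a/2$ has probability at most $1/16$ under $P_0$ and at least $15/16$ under $P_{\theta'}$. Pinsker's inequality and (3.7) give $E_0q_\lambda\ge\sigma_j^2/a^2$. Summing over $\lambda\in\nabla_j$ yields $E_0\mathcal N\gtrsim V_j/\delta^2\sim D(\delta)$.

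(ii) The class contains the Euclidean sphere at level $j$ of radius $\rho=r2^{-j\alpha}(\#\nabla_j)^{-\omega}\sim2^{-js}$. Take the largest $j$ with $\rho\ge2\delta_1$, and let $\theta$ be uniform on this sphere. We give the algorithm noise-free answers, since it can simulate the noise. By interrupting or prolonging it, we let it evaluate exactly $k=\lfloor\#\nabla_j/2\rfloor$ orthonormal functionals of $\theta_j$, which determine its first $k$ answers.

By rotation invariance, these values are distributed as $k$ fixed coordinates of $\theta_j$. Given them, the remaining component $\theta^\perp$ is uniform on a centered sphere. Hence $E\|\theta^\perp\|^2\ge\rho^2/2$, and on $\{\mathcal N\le k\}$ the conditional mean square error is at least $\|\theta^\perp\|^2$. Therefore

$$\rho^2/4\ge\delta_1^2\ge\rho^2\big(1/2-P(\mathcal N>k)\big),$$

and $E\,\mathcal N\ge(k+1)/4\gtrsim\delta^{-d/s}$.

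(iii) We use (3.5) and (3.6), where now $\mu_j\sim D(\delta)$. Put $H=\lceil(J-j_0)/2\rceil\sim|\log\delta|$. For $j_0\le j<j_0+H$ and a constant $C_1$, set

$$a_j=C_1\tau_j,\qquad k_j=\lfloor r^p2^{-j\alpha p}a_j^{-p}/H\rfloor=\lfloor (r/C_1)^p\delta^2/(H\tau_j^2)\rfloor .$$

By (3.6), $1\le k_j\le\#\nabla_j$ for small $\delta$. Thus $k_ja_j^2$ is within a factor two of $r^pC_1^{2-p}\delta^2/H$. Fix $C_1$ so large that $\mathcal E:=\sum_jk_ja_j^2\ge32\delta_1^2$.

At level $j$ take $k_j$ disjoint blocks $I$ of size $\lfloor\#\nabla_j/k_j\rfloor$, and write $a_I=a_j$. Independently in each block, put no nonzero coefficient with probability $1/2$. Otherwise put one coefficient $a_I$ at a uniform position. This prior is supported in the class.

Let $\Delta_I$ be the total variation distance between the averages of $P_\theta$ conditional on these two cases for $I$. Decide between the cases according to whether $\|\hat\theta_I\|>a_I/2$. A wrong decision has probability at least $(1-\Delta_I)/2$ and implies a squared error of at least $a_I^2/4$ on $I$. Hence

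$$8\delta_1^2\ge\sum_Ia_I^2(1-\Delta_I).$$

It follows that $\sum_Ia_I^2\Delta_I\ge3\mathcal E/4$, and by Cauchy–Schwarz, $\sum_Ia_I^2\Delta_I^2\ge\mathcal E/2$.

Let $q_I$ be the expectation of $\sum_{\lambda\in I}q_\lambda$ under the prior. Conditioning on $\theta_I=0$ increases it by at most a factor two. Pinsker's inequality, the convexity of the divergence, and (3.7) give $\Delta_I^2\lesssim a_j^2k_jq_I/V_j$. Consequently

$$\mathcal E\lesssim\sum_I(k_ja_j^2)\frac{a_j^2}{V_j}\,q_I\lesssim\frac{\mathcal E}{H\,D(\delta)}\,E\,\mathcal N ,$$

which proves (iii). □

*Remark.* Suppose that every $v_i$ is a wavelet. Then the two laws in (i) agree on the event that $\psi_\lambda$ is never queried, so each $\lambda\in\nabla_j$ is queried with probability at least $7/8$. The cost is then $\gtrsim\delta^{-d/\alpha}$, the dimension of the full space at level $J$. Any saving over this dimension requires combining coefficients.

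## 4. Estimation with unknown smoothness.

Put $n_\gamma=\varepsilon^{-2d/(2s+2t+d)}$. The search cost at the minimax rate is

$$D_\gamma:=D(\delta_\gamma)=\begin{cases}n_\gamma^{(2t+d)\omega/\alpha},&\omega<s/(2t+d),\\L^{-1}(\varepsilon\sqrt L)^{-d/(\alpha+t)},&\omega\ge s/(2t+d).\end{cases} \tag{4.1}$$

By Theorem 3.3, the optimal cost of rate-optimal estimation with known $\gamma$ is of order

$$\mathcal C_\gamma:=\begin{cases}n_\gamma,&\omega<s/(2t+2d),\\n_\gamma L,&\omega=s/(2t+2d),\\D_\gamma,&\omega>s/(2t+2d).\end{cases} \tag{4.2}$$

In every case $\mathcal C_\gamma\gtrsim n_\gamma+D_\gamma$.

Let $x_\gamma=\lim_{\varepsilon\to0}(\log D_\gamma)/L$ be the search exponent. It vanishes exactly when $p=2$. We call a nonempty family $\mathcal S$ of admissible pairs *regular* in either of two cases.

- All its pairs have $p=2$. We then set $\mathcal S_0=\emptyset$ and $D_{\mathcal S}=1$.
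- The supremum of $x_\gamma$ over $\mathcal S$ is positive, and the set $\mathcal S_0$ of pairs attaining it is finite and nonempty. We then set $D_{\mathcal S}=\max_{\gamma\in\mathcal S_0}D_\gamma$.

Finite families are regular. So is each scale $\{(s,p):s\ge s_0\}$ of admissible pairs, because $x_\gamma$ decreases strictly in $s$ when $p<2$.

THEOREM 4.1. *Let $\mathcal S$ be a regular family of admissible pairs.*

(i) *There is an algorithm, depending only on $K$, $\varepsilon$, and $\mathcal S$, such that for every $\gamma\in\mathcal S$, as $\varepsilon\to0$,*

$$\sup_{f\in B_\gamma}E\|f_\varepsilon-f\|_{L^2}^2\lesssim\delta_\gamma^2,\qquad\sup_{f\in B_\gamma}E\,\mathcal N\lesssim\mathcal C_\gamma+D_{\mathcal S}.$$

(ii) *Every algorithm that is rate-optimal on each class of the family has cost $\gtrsim\mathcal C_\gamma+D_{\mathcal S}$ on $B_\gamma$, for every $\gamma\in\mathcal S$.*

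Part (ii) follows from Proposition 3.4, since $f=0$ belongs to every class. We now construct the algorithm.

**Budgets.** Let $J_\gamma$ be the level $J$ of (3.5) for $\delta=\delta_\gamma$. Let $\bar J$ be the first level with $V_{\bar J}\ge D_{\mathcal S}$. Then $\bar J\lesssim L$. For each $\gamma\in\mathcal S$ we have $J_\gamma\le\bar J$ for small $\varepsilon$, because $V_{J_\gamma}\sim\delta_\gamma^2D_\gamma$.

For $p<2$, put $\eta_\gamma=\min(\beta,1/2)$ if $\beta>0$, and $\eta_\gamma=1/2$ otherwise. For $j\le\bar J$, let $T_j$ be the least power of two greater than or equal to

$$L^{\nu+5}+D_{\mathcal S}/L+\sum_{\gamma\in\mathcal S_0,\ J_\gamma\ge j}D_\gamma2^{-\eta_\gamma(J_\gamma-j)},$$

or $N_j$ if this is smaller. Then

$$\sum_{j\le\bar J}T_j\lesssim L^{\nu+6}+D_{\mathcal S}. \tag{4.3}$$

For every $\gamma\in\mathcal S$ with $p<2$ and every $j\le J_\gamma$,

$$T_j=N_j\qquad\text{or}\qquad T_j\gtrsim D_\gamma2^{-\eta_\gamma(J_\gamma-j)} . \tag{4.4}$$

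For $\gamma\notin\mathcal S_0$, this holds because $D_\gamma\lesssim D_{\mathcal S}/L$.

**Tests.** Fix $A\ge8$ so large that

$$b\,e^{-A^2b/32}\le b^{-\nu}(1+\log_2b)^{-2}/256\qquad\text{for all }b\ge1. \tag{4.5}$$

For a power of two $m\le N_j$, put $b=N_j/m$ and

$$\tau_{j,m}=A\sigma_j\sqrt b,\qquad w_{j,m}=L^{-1}+(1+\log_2b)^{-2},\qquad\phi_{j,m}=b^{-\nu}w_{j,m}/32 .$$

Thus $m\tau_{j,m}^2=A^2V_j$, $\phi_{j,m}\le1/16$, and $V_j\phi_{j,m}\sim U(m)w_{j,m}$.

A *trial* draws a uniformly random set $Q\subset\nabla_j$ of size $b$ and runs SEARCH$(Q,\tau_{j,m})$ on the copy $y'$. It succeeds if it reads a coefficient with $|y'_\lambda|>\tau_{j,m}/2$.

For $m=2^aT_j\le N_j$ with $a\ge1$, the *test* $(j,m)$ performs $T_{j,m}=\lceil T_j/a^2\rceil$ trials, with independent random numbers. It is positive if at least $\phi_{j,m}T_{j,m}$ trials succeed. Tests occur only when $T_j<N_j$, and $a\lesssim L$, so

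$$L^{\nu+3}\lesssim T_{j,m}\le m,\qquad\sum_mT_{j,m}\lesssim T_j . \tag{4.6}$$

**The algorithm.** At each level $j\le\bar J$:

1. Run the tests. Let $\hat m_j$ be the largest $m$ with a positive test, or $T_j$ if there is none.
2. Run SCAN$(j,\hat m_j,\tau_{j,\hat m_j})$ on the copy $y$. Let $S_j$ be the set of indices read.
3. If the number of queries in steps 1 and 2 reaches $N_j$, interrupt them and read $y_\lambda$ on $S_j=\nabla_j$ instead.

Finally, form $f_\varepsilon$ as in section 3.1.

Step 3 can only enlarge $S_j$. It at most doubles the cost of level $j$, and bounds that cost by $2N_j$. We may therefore analyze steps 1 and 2 without interruption. Since $\hat m_j$ is independent of $y$, (3.4) applies conditionally on $\hat m_j$.

Write $e_{j,m}=e_j(\tau_{j,m})$ and $k_{j,m}=\#\{\lambda\in\nabla_j:|\theta_\lambda|>\tau_{j,m}\}$. The next lemma uses no smoothness assumption.

LEMMA 4.2. *For every $f\in L^2$, the test $(j,m)$ satisfies*

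$$\tau_{j,m}^2k_{j,m}\,P(\text{negative})\lesssim U(m)w_{j,m}+V_j/T_{j,m}+\varepsilon^4\|\theta_j\|^2, \tag{4.7}$$

$$P(\text{positive})\lesssim\frac{e_{j,m}}{U(m)w_{j,m}}+\frac1{N_j}. \tag{4.8}$$

*Proof.* We omit the indices $j,m$. If $k<16\phi m$, then $\tau^2k\lesssim V\phi$ and (4.7) holds. Assume $k\ge16\phi m$, and let $k'$ count the indices with $|y'_\lambda|>\tau/2$. Each of the $k$ large coefficients is counted, independently, with probability at least $3/4$. Chebyshev's inequality gives $P(k'<k/2)\le3/k$.

Condition on $y'$, with $k'\ge k/2$. A random block contains one of these $k'$ indices with probability at least $1-e^{-k'/m}\ge\frac14\min(1,k/m)$. By (3.2), such an index is then read with probability at least $3/4$. The trials are conditionally independent, and each succeeds with probability at least $\frac18\min(1,k/m)\ge2\phi$. Chernoff's inequality gives

$$\tau^2k\,P(\text{negative})\le3\tau^2+\tau^2k\exp\big(-T\min(1,k/m)/64\big).$$

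The first term is $\lesssim V/m\le V/T$. If $k\le m$, the second is $\lesssim\tau^2m/T\sim V/T$. If $k>m$, it is at most $\|\theta_j\|^2e^{-T/64}\lesssim\varepsilon^4\|\theta_j\|^2$, by (4.6). This proves (4.7).

For (4.8), let $X_1$ count the trials whose block contains an index with $|\theta_\lambda|>\tau/4$. Let $X_2$ count those whose block contains an index with $|y'_\lambda-\theta_\lambda|>\tau/4$. A positive test implies $X_1\ge\phi T/2$ or $X_2\ge\phi T/2$.

There are at most $16e_{j,m}/\tau^2$ indices of the first kind. Hence $EX_1\lesssim Te_{j,m}/V$, and Markov's inequality gives the first term of (4.8).

The number $Z$ of indices of the second kind is binomial, with

$$EZ\le N_je^{-A^2b/32}\le m\phi/8$$

by (4.5). If $b\ge\log N_j$, then $P(Z\ge1)\le1/N_j$, since $A\ge8$. Otherwise $b\lesssim L$, so $\phi\gtrsim L^{-\nu-1}$ and $m\phi\ge T\phi\gtrsim L^2$. Given $y'$, the variable $X_2$ is binomial with success probability at most $Z/m$. Two applications of Chernoff's inequality give

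$$P(X_2\ge\phi T/2)\le P(Z\ge m\phi/4)+e^{-T\phi/12}\le2e^{-T\phi/24}\lesssim1/N_j,$$

because $\log N_j\lesssim L$. □

*Proof of Theorem* 4.1(i). Fix $\gamma\in\mathcal S$ and $f\in B_\gamma$. We use the notation of section 3.3 with $\delta=\delta_\gamma$ and $D=D_\gamma$. Sums over $m$ run over powers of two. For $p<2$, (2.2) gives

$$e_{j,m}\lesssim c_j^p\,\delta^2(\mu_j/m)^{1-p/2}. \tag{4.9}$$

*The risk.* By Proposition 3.1 and (2.2), we must show that $\sum_{j\le J}ER_j\lesssim\delta^2$.

Suppose first that $\omega>s/(2t+2d)$, that is, $\beta>0$. By (4.4) and (3.6), either $T_j=N_j$ and $R_j=0$, or $\hat m_j\ge T_j\gtrsim\mu_j$. In the second case, (3.4) and (4.9) give $ER_j\lesssim c_j^p\delta^2$, and the claim follows.

Now suppose $\omega\le s/(2t+2d)$. We are in the dense zone, and $n:=N_{j_0}$ satisfies $U(n)\sim V_{j_0}\sim\delta^2$. Put $m_j^\circ=N_j$ for $j\le j_0$. For $j_0<j\le J$ we have $1\le D\lesssim\mu_j\lesssim n$, and we choose a power of two $m_j^\circ\le n$ with $m_j^\circ\sim\mu_j$. This second range is empty if $p=2$. The bound $e_{j,N_j}\lesssim V_j$ and (4.9) show that

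$$\sum_{j\le J}e_{j,m_j^\circ}\lesssim\delta^2.$$

We have $e_{j,m/2}-e_{j,m}\le\tau_{j,m}^2k_{j,m}$, and every test with $m>\hat m_j$ is negative. Since $e_{j,m}$ is nonincreasing in $m$,

$$ER_j\lesssim E\,e_{j,\hat m_j}\le e_{j,m_j^\circ}+\sum_{T_j<m\le m_j^\circ}\tau_{j,m}^2k_{j,m}\,P\big((j,m)\text{ is negative}\big).$$

We insert (4.7) and sum its three terms over $j\le J$ and $m$.

For fixed $m$ we have $\sum_jw_{j,m}\lesssim1$. The first term therefore contributes $\lesssim\sum_{m\le n}U(m)\lesssim\delta^2$. The third contributes $\lesssim L\varepsilon^4\lesssim\delta^2$.

At level $j$, the second term contributes $\lesssim H_j^3V_j/T_j$, where $H_j=\max(0,\log_2(m_j^\circ/T_j))$. Only levels with $T_j<N_j$ matter. For $j\le j_0$ we have $H_j^3\lesssim L^3\le T_j$, and $\sum_{j\le j_0}V_j\lesssim\delta^2$. For $j_0<j\le J$, (3.6) and (4.4) give

$$H_j\lesssim1+J-j,\qquad V_j/T_j\lesssim\delta^2\,2^{-(2t+d-\eta_\gamma)(J-j)} .$$

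Since $\eta_\gamma<2t+d$, these contributions also sum to $\lesssim\delta^2$. This proves the risk bound.

*The cost.* In every zone, choose $j_*$ with $n:=N_{j_*}\sim n_\gamma$, so that $2^{-2sj_*}\sim U(n)$. By step 3, the levels $j\le j_*$ cost $\lesssim n$. For the other levels write $j=j_*+i$ and $m=2^hn$, with $i\ge1$ and $h\le di$. Then $\log_2b=di-h$, and (2.2) gives

$$e_{j,m}\lesssim c_j^p\,U(n)\,2^{-\kappa i}2^{-h(1-p/2)},\qquad\kappa=p\big(s-(2t+2d)\omega\big). \tag{4.10}$$

Let $M_{j,m}$ be the expected number of calls of SEARCH on blocks of size $N_j/m$. Then $M_{j,T_j}\le T_j$, and for $m>T_j$,

$$M_{j,m}\le T_{j,m}+m\,P\big((j,m)\text{ is positive}\big)\le2m. \tag{4.11}$$

Averaging (3.3) over the random blocks, and using (3.4) for the scan, shows that these calls cost $\lesssim M_{j,m}(1+\chi_{j,m})$. Here

$$\chi_{j,m}=(1+di-h)^3e_{j,m}/V_j\lesssim(1+di-h)^3\,2^{-\kappa'i}2^{-h(1-p/2)},$$

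with $\kappa'=\kappa+2t+d=p(\alpha+t+d/2)>0$. For $h\ge0$ we have $\chi_{j,m}\lesssim1$. The terms with $h<0$ satisfy

$$\sum M_{j,m}\chi_{j,m}\lesssim n\sum_{i\ge1}\sum_{h<0}(1+i+|h|)^32^{-\kappa'i}2^{-|h|p/2}\lesssim n .$$

By (4.3), (4.6), (4.8), and (4.11), the total cost is thus $\lesssim n+D_{\mathcal S}+\Sigma$, where

$$\Sigma=\sum_{j_*<j\le\bar J}\ \sum_{m\le N_j}m\min(1,z_{j,m}),\qquad z_{j,m}=\frac{e_{j,m}}{U(m)w_{j,m}} .$$

It remains to prove $\Sigma\lesssim\mathcal C_\gamma$. The sign of $\kappa$ distinguishes the three cases of (4.2).

If $\kappa>0$, we use $w_{j,m}\ge(1+di-h)^{-2}$ and (4.10) to obtain

$$z_{j,m}\lesssim(1+i+|h|)^22^{-\kappa i}2^{-h(\nu+1-p/2)} .$$

Since $\nu\ge p/2$, the terms with $0\le h\le di$ contribute $\lesssim n\sum_i(1+i)^32^{-\kappa i}\lesssim n$. For $h<0$ we use $\min(1,z)\le z^{1/(2\nu+2)}$. These terms contribute

$$\lesssim n\sum_{i\ge1}\sum_{h<0}(1+i+|h|)\,2^{-\kappa i/(2\nu+2)}2^{-|h|/2}\lesssim n .$$

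If $\kappa=0$, then $p<2$. The terms with $h\le0$ contribute $\lesssim nL$. For $h>0$ we use $w_{j,m}\ge1/L$, (4.10), and $\sum_jc_j^p\lesssim1$. These terms contribute $\lesssim nL\sum_{h>0}2^{-h(\nu-p/2)}\lesssim nL$.

If $\kappa<0$, then $U(D)/\delta^2$ grows at least like a positive power of $1/\varepsilon$. In the dense zone this follows from $\delta^2\sim U(n)$ and (4.1), since $(2t+d)\omega/\alpha>1$. In the sparse zone $D\sim N_J/L$, so $U(D)\sim V_JL^{-\nu}\sim\delta^2DL^{-\nu}$.

The terms with $m\le D/L^2$ contribute $\lesssim D/L$. For $m>D/L^2$, we have $\sum_je_{j,m}\lesssim L^2\delta^2$. This follows from (4.9) and $\mu_j\lesssim D$ for $j\le J$, and from (2.2) for $j>J$. There are $\lesssim L$ values of $m$, the ratio $m/U(m)$ is nonincreasing, and $w_{j,m}\ge1/L$. Hence these terms contribute

$$\lesssim L^4\delta^2\frac{D/L^2}{U(D/L^2)}=L^{2\nu+2}\frac{\delta^2}{U(D)}\,D\lesssim D .$$

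This completes the proof. □

*Remark.* The budgets enter the proof only through $\bar J\lesssim L$, $J_\gamma\le\bar J$, (4.3), (4.4), and the floor $L^{\nu+5}$. Given $x\ge0$, replace $D_{\mathcal S}$ by $L\varepsilon^{-x}$ and take $\mathcal S_0=\emptyset$. The algorithm is then rate-optimal for all admissible $\gamma$ with $x_\gamma\le x$, at cost $\lesssim\mathcal C_\gamma+L\varepsilon^{-x}$. This version requires no regularity of the family.

## 5. Examples.

We assume in this section that the pairs considered are admissible.

**The classes of Cohen, Hoffmann, and Reiß.** Let $t>0$ and $\omega=s/(2t+d)$. The number of active coefficients in [7, (4.36)] is $\tilde n=(\varepsilon\sqrt L)^{-2d/(2s+2t+d)}$. Formula (4.2) gives

$$\mathcal C_\gamma=L^{-1}\,\tilde n^{\,1+d/(2t)} .$$

Even with known $s$, no rate-optimal estimator works at the cost of the compressed solution. This is consistent with [7, (4.37)], which counts only the iteration.

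Moreover, $x_\gamma\to d/t$ as $s\to0$ along this scale. By Proposition 3.4(i), an algorithm that is rate-optimal on all these classes needs $\gtrsim\varepsilon^{-d/t+\eta}$ queries for every $\eta>0$, even when $f=0$. The exponent in the dimension $\varepsilon^{-d/t}$ of the full Galerkin space in [7] is therefore optimal for that goal.

**Sobolev balls.** For $\mathcal S=\{(s,2):s>0\}$, one algorithm has risk $\lesssim\varepsilon^{4s/(2s+2t+d)}$ and cost $\lesssim\varepsilon^{-2d/(2s+2t+d)}$ on every ball of every $H^s$. The obstruction in [5] does not apply, because our tests inspect fine scales through a few random combinations. In the model of [5], the fine singular functions are not available.

**A logarithmic potential.** The single layer operator on the circle in [7, section 5] has $d=t=1$. For $p=1$ we obtain:

| Smoothness | Minimax error $\delta_\gamma$ | Optimal cost $\mathcal C_\gamma$ |
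|---|---|---|
| $s>2$ | $\varepsilon^{2s/(2s+3)}$ | $\varepsilon^{-2/(2s+3)}$ |
| $s=2$ | $\varepsilon^{4/7}$ | $\varepsilon^{-2/7}L$ |
| $3/2<s<2$ | $\varepsilon^{2s/(2s+3)}$ | $\varepsilon^{-6/((2s-1)(2s+3))}$ |
| $1/2<s\le3/2$ | $(\varepsilon\sqrt L)^{(2s-1)/(2s+1)}$ | $L^{-1}(\varepsilon\sqrt L)^{-2/(2s+1)}$ |

If we know only that $s\ge3$, the optimal adaptive cost is of order $\varepsilon^{-2/(2s+3)}+\varepsilon^{-2/15}$. Adaptation is free for $3\le s\le6$, and further smoothness no longer reduces the cost.

## Appendix A. Extension to nonorthogonal systems.

Suppose that $(u_\lambda)$ and $(\tilde u_\lambda)$ are Bessel families in the data space, with a common bound $\Gamma$. Suppose also that $\theta_\lambda=2^{tj}\langle Kf,u_\lambda\rangle$ satisfies the isomorphism assumptions of section 2, and that

$$Kf=\sum_j2^{-tj}\sum_{\lambda\in\nabla_j}\theta_\lambda\tilde u_\lambda .$$

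This setting includes biorthogonal wavelets and wavelet-vaguelette decompositions [10]. Theorems 3.3 and 4.1 remain valid, with $\tilde u_\lambda$ in place of $\psi_\lambda$ in (3.1).

The algorithms use finitely many levels. On these levels, the covariance matrix $C$ of the variables $\langle\dot W,u_\lambda\rangle$ satisfies $C\le\Gamma\,\mathrm{Id}$. Adding simulated Gaussian noise with covariance $\Gamma\,\mathrm{Id}-C$ restores independence. This multiplies $\varepsilon$ by $\sqrt\Gamma$ and requires no query.

For the lower bounds, put $q_\lambda=\sum_i\langle v_i,\tilde u_\lambda\rangle^2$. Then (3.7) is unchanged and $\sum_\lambda q_\lambda\le\Gamma\mathcal N$, so the proof of Proposition 3.4 applies.

## Appendix B. Penalized thresholding.

We prove Proposition 3.1 by the argument of [4], in a form that allows the sets $S_j$ to depend on the data. Fix $j$, write $\operatorname{pen}(\Lambda)=\operatorname{pen}_j(\#\Lambda)$, and put

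$$\Xi_j=\max_{\Lambda\subset\nabla_j}\big(\sigma_j^2\|\xi_\Lambda\|^2-\operatorname{pen}(\Lambda)/3\big)\ge0 .$$

We use $u_+\le4e^{u/4}$, $Ee^{\chi_k^2/4}=2^{k/2}$, and $\binom Nk\le(eN/k)^k$. Since $(eN/k)^k\ge\max(eN,e^k)$ for $1\le k\le N$,

$$E\,\Xi_j\le4\sigma_j^2\sum_{k=1}^{N_j}(eN_j/k)^{-(\nu+1)k}\lesssim\sigma_j^2N_j^{-\nu}\sim\varepsilon^2/N_j .$$

Thus $\sum_jE\,\Xi_j\lesssim\varepsilon^2$.

For $\Lambda\subset S_j$, the definition of $\hat\Lambda=\hat\Lambda_j$ gives

$$\|y_{\Lambda\setminus\hat\Lambda}\|^2\le\|y_{\hat\Lambda\setminus\Lambda}\|^2+\operatorname{pen}(\Lambda)-\operatorname{pen}(\hat\Lambda).$$

With complements taken in $\nabla_j$, it follows that

$$\begin{aligned}\|\hat\theta_j-\theta_j\|^2&\le\sigma_j^2\|\xi_{\hat\Lambda}\|^2+\|\theta_{\Lambda^c}\|^2+2\|y_{\Lambda\setminus\hat\Lambda}\|^2+2\sigma_j^2\|\xi_\Lambda\|^2\\&\le5\|\theta_{\Lambda^c}\|^2+5\sigma_j^2\|\xi_{\hat\Lambda}\|^2-2\operatorname{pen}(\hat\Lambda)+2\operatorname{pen}(\Lambda)+2\sigma_j^2\|\xi_\Lambda\|^2\\&\le5\|\theta_{\Lambda^c}\|^2+3\operatorname{pen}(\Lambda)+7\,\Xi_j .\end{aligned}$$

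For an arbitrary $\Lambda\subset\nabla_j$, apply this to $\Lambda\cap S_j$. The penalty is increasing, so

$$\|\hat\theta_j-\theta_j\|^2\lesssim R_j+\Phi_j+\Xi_j,\qquad\Phi_j=\min_{\Lambda\subset\nabla_j}\big(\|\theta_{\Lambda^c}\|^2+\operatorname{pen}(\Lambda)\big).$$

It remains to show that $\sum_j\Phi_j\lesssim\delta_\gamma^2$. Take $\Lambda=\{\lambda:|\theta_\lambda|>\sigma_jx\}$ and use $k\log(eN/k)\le kx^2+Ne^{-x^2}$. For every $x\ge0$,

$$\Phi_j\lesssim e_j(\sigma_jx)+V_je^{-x^2}.$$

Let $j_0$ and $J$ be given by (3.5) with $\delta=\delta_\gamma$.

In the dense zone, take $x=0$ for $j\le j_0$. These levels contribute $\lesssim V_{j_0}\sim\delta_\gamma^2$. For $j=j_0+i$ take $x^2=(2t+d)i$. By (2.2),

$$\Phi_j\lesssim\delta_\gamma^2\big(i\,2^{-ip(s-(2t+d)\omega)}+(2/e)^{(2t+d)i}\big),$$

and the factor in parentheses is summable in $i$.

In the sparse zone, $\sigma_J^2L\sim\delta_\gamma^2$ and $2^{-j\alpha p}\sigma_j^{2-p}$ is nondecreasing in $j$. For $j\le J$ take $x^2=C_2L$, with $C_2$ so large that $V_Je^{-x^2}\le\varepsilon^2$. Then $e_j(\sigma_jx)\lesssim c_j^p\delta_\gamma^2$, so these levels contribute $\lesssim\delta_\gamma^2$. For $j>J$ use $\Phi_j\le\|\theta_j\|^2$ and (2.2). □

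*Remark.* The matching lower bound on the risk is classical. In the dense zone, the class contains a cube at level $j_0$ with side length of order $\sigma_{j_0}$, and Assouad's lemma applies. In the sparse zone, it contains all single coefficients at level $J$ of height $c\,\sigma_J\sqrt L$, for small $c$, and Fano's lemma applies because $\log\#\nabla_J\sim L$.
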